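# DIVERSITY AXIOMS FROM CONCAVITY: A SIMPLER PROOF FOR A POLYNOMIAL-TIME DIVERSITY MEASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mironov & Prokhorenkova (2025) asked for a tractable diversity measure that satisfies *monotonicity*, *uniqueness* and *continuity* on arbitrary dissimilarity data. Anonymous (2026) constructed such a measure, $\mathrm{Div}_\mu$, by averaging the reciprocal value of a semidefinite program over scales. Their proof obtains strict monotonicity from the limiting behavior of the optimizers, and polynomial-time evaluation from the ellipsoid method. **We prove the same result, for the same measure and under the same hypotheses, without either ingredient.** Strict monotonicity follows from the concavity of the optimal value and one entrywise inequality. Evaluation follows from a greedy rule, analyzed by computing one variance. Both proofs are elementary and self-contained.

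## 1 INTRODUCTION

A diversity measure turns the pairwise dissimilarities of $n$ objects into one number. Mironov & Prokhorenkova (2025) required this number to rise when a distance grows, to rise when a duplicate gives way to a new object, and to vary continuously. Their two examples with these properties are NP-hard to evaluate, and they asked whether hardness is unavoidable.

Anonymous (2026) showed that it is not. Their main result concerns an explicit measure $\mathrm{Div}_\mu$, depending on a distribution $\mu$ of scales, and has two parts:

(i) For every $\mu$ with unbounded support, $\mathrm{Div}_\mu$ satisfies the three axioms, ignores duplicates, and lies between $1$ and the number of distinct objects (their Theorem 5, our Theorem 4).

(ii) For their default $\mu$, it can be evaluated within $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$ and the input length (their Theorem 6, our Theorem 6).

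The measure and these statements are theirs. Our contribution is a simpler proof.

**How the proof works** At each scale the score is $1/m(Z)$, where $Z$ is a similarity matrix and $m$ is a minimum of linear functions. In particular, $m$ is concave. On the $0/1$ matrix of a partition into $k$ blocks it equals $1/k$.

For a collection with $k$ distinct objects, $m$ is therefore close to $1/k$ at large scales. Shrinking a distance moves the similarity matrix at least part of the way toward a partition with $k-1$ blocks, where $m=1/(k-1)$. By concavity, any such move strictly increases $m$, however short it is. This gives strict monotonicity.

**Evaluation** We build a nonnegative matrix one unit of mass at a time, charging a quadratic penalty for its distance from the positive semidefinite cone. A randomly placed unit costs little more than $m(Z)$ on average, so the best placement does too. After polynomially many greedy steps, the cost per unit approximates $m(Z)$.

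**Paper organization** Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 treat the axioms, and Section 6 treats evaluation. Section 7 compares the two proofs. The appendices give every argument in full.

## 2 Related work

Dowden (2011) studied similar axioms for metric spaces and met them with a recursion over subsets. Ban et al. (2026) satisfy the three axioms on Euclidean inputs with a measure based on volumes of unions. For unrestricted dissimilarities, the only earlier solution we know is that of Anonymous (2026). It combines maximum diversity (Leinster & Meckes, 2016) with the doubly nonnegative relaxation of quadratic programs over the simplex (see Gökmen & Yıldırım, 2022).

From Anonymous (2026) we keep the plan of proving a weak inequality at all scales and a strict one at large scales. We also keep the use of the number of distinct objects for uniqueness, the quadrature, and the treatment of reciprocals and exponentials. Our Lemma 3(ii) extends their duplicate-merging map to arbitrary maps. It is a weighted analogue of the monotonicity of theta functions (Lovász, 1979; Schrijver, 1979) under graph homomorphisms.

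Anonymous (2026) deduce strict monotonicity from the positivity of the optimizers when similarities are small. Emmerich et al. (2026, Lemma 1) likewise use positive weights to treat Solow–Polasky diversity. The concavity argument replaces this step, and we have not seen it used for this purpose.

Our greedy analysis adapts the averaging argument of Maurey (see Pisier, 1981), in the incremental form of Jones (1992) and Barron (1993). Yurtsever et al. (2018) combine conditional gradient steps with a quadratic distance penalty. For doubly nonnegative programs they propose enforcing semidefiniteness and penalizing negative entries. We exchange these roles, so that all iterates are half-integral and can be stored exactly.

## 3 Setting

Let $\mathbb S^n$ be the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$. We use $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. The standard basis vectors are $e_i$, their sum is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. A *similarity matrix* is a symmetric matrix with unit diagonal and entries in $[0,1]$.

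**Definition 1** (Dissimilarity data). The set $\mathcal D_n$ consists of the entrywise nonnegative $D=(d_{ij})\in\mathbb S^n$ with zero diagonal in which $d_{ij}=0$ forces rows $i$ and $j$ to be equal.

Objects at distance zero are *duplicates*. This is an equivalence relation, and $k(D)$ is the number of its *classes*. The axioms concern a permutation-invariant function $\mathrm{Div}:\mathcal D_n\to\mathbb R$ and matrices $A,B\in\mathcal D_n$.

**Axiom 1** (Monotonicity). $\mathrm{Div}(A)>\mathrm{Div}(B)$ whenever $A\ge B$ and $A\ne B$.

**Axiom 2** (Uniqueness). $\mathrm{Div}(A)>\mathrm{Div}(B)$ whenever $A$ and $B$ agree on objects $2,\dots,n$, object $1$ duplicates object $2$ in $B$, and $a_{1j}>0$ for all $j>1$.

**Axiom 3** (Continuity). $\mathrm{Div}$ is continuous on $\mathcal D_n\subseteq\mathbb R^{n\times n}$.

**Definition 2** (The measure; Anonymous, 2026). For $Z\in\mathbb S^n$, put

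$$m(Z)=\min_{P\in\mathcal F_n}\langle Z,P\rangle,\qquad \mathcal F_n=\{P\in\mathbb S^n: P\succeq0,\ P\ge0,\ \langle J,P\rangle=1\}.\tag{1}$$

For $\theta\ge0$, let $Z_\theta(D)=(e^{-\theta d_{ij}})$ and $m_\theta(D)=m(Z_\theta(D))$. Given a probability measure $\mu$ on $(0,\infty)$, set

$$\mathrm{Div}_\mu(D)=\int_0^\infty\frac{\mu(d\theta)}{m_\theta(D)}.\tag{2}$$

The set $\mathcal F_n$ is compact and contains $J/n^2$, so the minimum exists.

## 4 Step 1: partition matrices

For $Z\in\mathbb S^n$ and any map $f:[\ell]\to[n]$, write $Z^f=(Z_{f(i)f(j)})\in\mathbb S^\ell$. This one operation covers permuting, deleting and copying objects. The *matrix of a partition* has entry $1$ at $(i,j)$ if $i$ and $j$ share a block, and entry $0$ otherwise.

**Lemma 3** (The optimal value).

*(i) The function $m$ is entrywise nondecreasing, concave and continuous.*

*(ii) For every map $f$ we have $m(Z)\le m(Z^f)$, with equality if $f$ is onto.*

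*(iii) The matrix $E$ of a partition into $k$ blocks has $m(E)=1/k$.*

The proof is in Appendix A. Let $E_D$ be the matrix of the partition into classes of $D$. Then $E_D\le Z_\theta(D)\le J$, and $Z_\theta(D)\to E_D$ as $\theta\to\infty$. Parts (i) and (iii) give

$$\frac1{k(D)}\le m_\theta(D)\le1,\qquad \lim_{\theta\to\infty}m_\theta(D)=\frac1{k(D)}.\tag{3}$$

## 5 Step 2: strictness from concavity

**Theorem 4** (The axioms). *Suppose the probability measure $\mu$ gives positive mass to $(t,\infty)$ for every $t>0$. Then $\mathrm{Div}_\mu$ satisfies Axioms 1–3 on $\mathcal D_n$. Permuting objects and inserting or removing duplicates preserve its value, and $1\le\mathrm{Div}_\mu(D)\le k(D)$.*

Everything except strict monotonicity can be read off from Lemma 3 and (3). For strict monotonicity, let $A\ge B$ with $a_{uv}>b_{uv}$. Fuse the classes of $u$ and $v$ in $A$, and let $E$ be the matrix of the resulting partition. The key inequality is

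$$Z_\theta(B)\ \ge\ (1-\gamma)Z_\theta(A)+\gamma E,\qquad \gamma=e^{-\theta b_{uv}}-e^{-\theta a_{uv}}.\tag{4}$$

Since $E$ has only $k(A)-1$ blocks, $m(E)>m_\theta(A)$ for large $\theta$. Concavity then gives $m_\theta(B)>m_\theta(A)$. Appendix A contains the full proof.

## 6 Computing the Measure

### 6.1 Polynomial-time evaluation

Fix an $n\times n$ similarity matrix $Z$ and $\eta>0$. Let $r(X)$ be the distance, in the norm $\|\cdot\|$, from $X\in\mathbb S^n$ to the positive semidefinite cone. Diagonalizing $X$ shows that $r(X)^2$ is the sum of the squares of its negative eigenvalues. Define a cost and a set of unit steps by

$$\Phi(X)=\langle Z,X\rangle+\eta\,r(X)^2,\qquad Y_{ij}=\tfrac12(e_ie_j^\top+e_je_i^\top)\quad(i,j\in[n]).\tag{5}$$

**Lemma 5** (Cost per unit of mass). *Let $X\in\mathbb S^n$.*

*(i) Some pair $(i,j)$ satisfies $\Phi(X+Y_{ij})\le\Phi(X)+m(Z)+\eta$.*

*(ii) If $X\ge0$ and $\langle J,X\rangle=T>0$, then $\Phi(X)\ge T\,m(Z)-n^2/(4\eta)$.*

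The algorithm starts at $X=0$ and adds the cheapest $Y_{ij}$, $T$ times over. By the lemma, $\Phi(X)/T$ is within $\eta$ of $m(Z)$ once $T\ge n^2/\eta^2$. A Riemann sum over scales completes the evaluation.

**Theorem 6** (Evaluation). *Take $\mu(d\theta)=2(1+\theta)^{-3}d\theta$. A deterministic algorithm, given a rational $D\in\mathcal D_n$ of encoding length $L$ and $0<\varepsilon<1$, outputs a number within $\varepsilon$ of $\mathrm{Div}_\mu(D)$ in time polynomial in $n$, $L$ and $1/\varepsilon$.*

Appendix B proves both statements, counting bit operations. The proof uses $\mu$ only through its quantile function. Like the original, it therefore applies to any $\mu$ whose quantiles are computable in polynomial time.

### 6.2 Exactness

Anonymous (2026) also identify the measure on dissimilarities of *negative type*, meaning that $x^\top Dx\le0$ for all $x\perp\mathbf 1$. Theorems 4 and 6 do not use this fact. For completeness, Appendix C gives their short argument, which we do not claim to improve.

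**Proposition 7** (Exactness). *If $Z\succeq0$, then $m(Z)=\min_p p^\top Zp$, where $p$ ranges over probability vectors. If $D$ has negative type, then $\mathrm{Div}_\mu(D)$ is the $\mu$-average of the maximum diversity $1/\min_p p^\top Z_\theta(D)p$.*

## 7 Discussion

**What is simpler** Table 1 lists the steps that change. The proof of the axioms now uses only values of $m$ and never examines an optimizer. The proof of evaluation no longer relies on a theorem about solving convex programs.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Strict monotonicity | Uniqueness of the limiting optimizer, convergence of optimizers by compactness, their eventual positivity, and two cases according to the classes of $A$ and $B$ | Inequality (4) and concavity |
| Permutations, duplicates, weak uniqueness | Separate permuting, merging, lifting and padding constructions | Lemma 3(ii) |
| Evaluation at one scale | Inscribed and circumscribed balls, a weak separation oracle, and the ellipsoid method (Grötschel et al., 1988) | Lemma 5 |

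Table 1: The two proofs compared.

**The unrelaxed measure** Appendix A remains valid word for word if $\mathcal F_n$ is replaced by its subset $\{pp^\top: p\ge0,\ \mathbf 1^\top p=1\}$. It thus also proves the axioms for scale-averaged maximum diversity, which is Theorem 2 of Anonymous (2026).

**Limitations** The greedy rule is chosen for its short analysis and is not meant for practical use. At a single scale its cost is polynomial in $1/\eta$, whereas that of the ellipsoid method is polynomial in $\log(1/\eta)$. The statement of Theorem 6 is unaffected, since both proofs use on the order of $n/\varepsilon$ scales.

## 8 Conclusion

The axioms for $\mathrm{Div}_\mu$ follow from three facts about its optimal value. It is a continuous, nondecreasing, concave function; it does not decrease under $Z\mapsto Z^f$; and it equals $1/k$ on partitions into $k$ blocks. Together with a greedy evaluation rule, these facts give an elementary proof that the three axioms are compatible with polynomial-time evaluation.

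## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been machine-checked.

## A PROOF OF THE AXIOMS

*Proof of Lemma 3.* (i) For $P\in\mathcal F_n$, the number $\langle Z,P\rangle$ is a weighted average of the entries of $Z$. A minimum of such averages is nondecreasing, concave and $1$-Lipschitz in the maximum norm.

(ii) Let $R$ be the $n\times\ell$ matrix with columns $e_{f(1)},\dots,e_{f(\ell)}$. If $P\in\mathcal F_\ell$, then $RPR^\top\in\mathcal F_n$ and $\langle Z,RPR^\top\rangle=\langle Z^f,P\rangle$. Hence $m(Z)\le m(Z^f)$. If $f$ has a right inverse $s$, then $(Z^f)^s=Z$, which gives the reverse inequality.

(iii) We have $E=(I_k)^f$, where $f$ sends each element to its block. So $m(E)=m(I_k)$ by (ii). Every $P\in\mathcal F_k$ satisfies $1=\mathbf 1^\top P\mathbf 1\le k\operatorname{tr}P$, with equality at $P=J/k^2$. Thus $m(I_k)=1/k$. □

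*Proof of Theorem 4.* Permuting objects or inserting a duplicate replaces $D$ by $D^f$ with $f$ onto, so Lemma 3(ii) gives the invariances. By (3), the integrand in (2) lies in $[1,k(D)]\subseteq[1,n]$. This gives the bounds, and continuity follows from Lemma 3(i) by dominated convergence.

By the hypothesis on $\mu$, Axioms 1 and 2 follow once $m_\theta(A)\le m_\theta(B)$ holds for all $\theta>0$ and is strict for all large $\theta$. Put $k=k(A)$.

**Uniqueness** Here $B=A^f$, where $f$ sends $1$ to $2$ and fixes the other objects. Lemma 3(ii) gives the weak inequality. Since $k(B)=k-1$, the limits in (3) make it strict for large $\theta$.

**Monotonicity** Lemma 3(i) gives the weak inequality. Choose $u,v$ with $a_{uv}>b_{uv}$. They lie in different classes $U,V$ of $A$. Since $0\le B\le A$, duplicates in $A$ are also duplicates in $B$. Hence both $A$ and $B$ are constant on $U\times V$.

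Take $E$ and $\gamma\in(0,1)$ as in (4). We check that inequality at each entry $(i,j)$:

- If $i,j$ lie in one class of $A$, both sides equal $1$.
- If one lies in $U$ and the other in $V$, it reads $e^{-\theta a_{uv}}+\gamma\ge(1-\gamma)e^{-\theta a_{uv}}+\gamma$.
- Otherwise $E_{ij}=0$, and it follows from $Z_\theta(B)\ge Z_\theta(A)\ge0$.

Applying Lemma 3(i) and (iii) to (4) yields

$$m_\theta(B)\ \ge\ (1-\gamma)\,m_\theta(A)+\frac{\gamma}{k-1}.$$

By (3), $m_\theta(A)<1/(k-1)$ for all large $\theta$. For these $\theta$ the right side exceeds $m_\theta(A)$. □

## B POLYNOMIAL-TIME EVALUATION

*Proof of Lemma 5.* (i) Let $P$ attain $m(Z)$. Draw $(i,j)$ with probability $P_{ij}$ and put $Y=Y_{ij}$. Then $\mathbb EY=P$, and $\mathbb E\|Y-P\|^2\le\mathbb E\|Y\|^2\le1$. Let $S\succeq0$ be nearest to $X$. Since $S+P\succeq0$,

$$\mathbb E\,r(X+Y)^2\le\mathbb E\|(X-S)+(Y-P)\|^2=r(X)^2+\mathbb E\|Y-P\|^2\le r(X)^2+1.$$

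Also $\mathbb E\langle Z,Y\rangle=m(Z)$. The claimed inequality therefore holds on average, and hence for some pair.

(ii) Put $r=r(X)$. The matrix $X+rI$ is positive semidefinite and entrywise nonnegative, so $(X+rI)/(T+nr)\in\mathcal F_n$. As $Z$ has unit diagonal and $m(Z)\ge0$,

$$\langle Z,X\rangle+nr\ge(T+nr)\,m(Z)\ge T\,m(Z).$$

Thus $\Phi(X)\ge T\,m(Z)-nr+\eta r^2\ge T\,m(Z)-n^2/(4\eta)$. □

*Proof of Theorem 6.* We may assume that $1/\varepsilon$ is an integer. Set $\eta=\varepsilon/(8n^2)$, $T=n^2/\eta^2$ and $M=2n/\varepsilon$.

**One scale** Let $Z=Z_\theta(D)$ and $m=m(Z)$. Starting from $X=0$, repeat the following $T$ times: estimate every $\Phi(X+Y_{ij})$ within $\eta$, and move to the candidate with the least estimate. By Lemma 5(i), each step raises $\Phi$ by at most $m+3\eta$. Together with Lemma 5(ii), this shows that the final $X$ satisfies

$$m-\eta/4\le\Phi(X)/T\le m+3\eta.$$

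Its estimated cost divided by $T$ is therefore within $4\eta$ of $m$. Raise this number to $1/n$ if it is smaller, and take the reciprocal. Since $m\ge1/n$ by (3), the result is within $4\eta n^2=\varepsilon/2$ of $1/m$.

**Quadrature** The substitution $\theta(q)=(1-q)^{-1/2}-1$ turns (2) into $\int_0^1dq/m_{\theta(q)}(D)$. This integrand is nondecreasing with values in $[1,n]$. Its average over $q=0,\frac1M,\dots,\frac{M-1}M$ is thus within $n/M=\varepsilon/2$ of the integral. Averaging the $M$ one-scale estimates gives total error at most $\varepsilon$.

**Bit complexity** There are at most $MTn^2$ evaluations of $\Phi$. Each argument $X$ has nonnegative half-integer entries with sum at most $T$, so it is stored exactly and its eigenvalues lie in $[-T,T]$. Knowing these eigenvalues and the entries of $Z$ within $\xi=\eta/(4nT)$ determines $\Phi(X)$ within $T\xi+\eta n(2T+1)\xi\le\eta$.

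Both approximations take polynomial time. The eigenvalues are found by bisection: the number exceeding a rational $t$ equals the number of sign changes among the coefficients of the characteristic polynomial of $X-tI$. This is Descartes' rule of signs, which is exact when all roots are real.

For an entry of $Z$, compute a rational $\tilde\theta\ge0$ within $2^{-L-1}\xi$ of $\theta(q)$. As $d_{ij}\le2^L$, this changes the entry by at most $\xi/2$. Then, with $x=\tilde\theta d_{ij}$, approximate $e^{-x}$ within $\xi/2$ by its Taylor series if $x\le2/\xi$, and by $0$ otherwise. □

## C EXACTNESS

*Proof of Proposition 7.* Each probability vector $p$ gives $pp^\top\in\mathcal F_n$, so $m(Z)\le\min_p p^\top Zp$. Conversely, let $P\in\mathcal F_n$. Then $p=P\mathbf 1$ is a probability vector, and

$$P-pp^\top=(I-p\mathbf 1^\top)\,P\,(I-\mathbf 1p^\top)\succeq0.$$

For $Z\succeq0$ this gives $\langle Z,P\rangle\ge p^\top Zp$, proving the first claim.

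Schoenberg (1938) proved that a symmetric matrix $D$ of negative type with zero diagonal has $(e^{-\theta d_{ij}})\succeq0$ for every $\theta>0$. The first claim therefore applies at every scale in (2). □
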